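\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\nnz}{nnz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Multilevel Target Update Frequencies in Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning is commonly stabilized by freezing its bootstrap target. Weissmann et al.\ showed that geometrically growing freezing periods give accuracy $\varepsilon$ from $\cO(\xi^{-2}H^5\varepsilon^{-2})$ samples, where $H=(1-\gamma)^{-1}$ and $\xi$ is the smallest visitation probability of the $d$ state-action pairs. We reduce the bound for their scheme to $\cO(\xi^{-1}H^4\varepsilon^{-2}\log(2/\xi))$. Our main result concerns a variant with $\cO(\log H)$ targets that are refreshed at geometrically spaced frequencies. It needs $\cO(\xi^{-1}H^3\varepsilon^{-2}\log(2d))$ samples, which is optimal up to a constant, plus a burn-in that is nearly linear in $H$. The best previous burn-in of a model-free method with this rate was quadratic. Model-free learning is therefore minimax optimal up to logarithms for all $\varepsilon\le H$, and not only for $\varepsilon\le\sqrt H$. The method also solves a known MDP in time $\tilde\cO(\nnz(P)+dH)$ and attains the span-based minimax rate for average-reward MDPs up to logarithms.
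\end{abstract}

\section{Introduction}

Value-based reinforcement learning solves a Markov decision process (MDP) by imitating dynamic programming with sampled transitions \cite{puterman}. Its prototype is Q-learning \cite{watkins}. The method is model-free: it stores one number per state-action pair and never estimates the transition kernel. In deep Q-learning \cite{mnih} the bootstrap values come from a frozen copy of the current estimate. For tables the update reads
\begin{equation}\label{eq:ql}
Q(s,a)\leftarrow Q(s,a)+\alpha\big(r+\gamma\max_{a'}Q^-(s',a')-Q(s,a)\big).
\end{equation}
The number of steps between two copies $Q^-\leftarrow Q$ is called the target update frequency (TUF).

Write $H=(1-\gamma)^{-1}$ and $d=|\mathcal S||\mathcal A|$, and suppose each pair is sampled with probability at least $\xi$. Weissmann, Aach, Wille, Kassing and D\"oring \cite{source} proved that geometrically growing TUFs reach accuracy $\varepsilon$ with $\cO(\xi^{-2}H^5\varepsilon^{-2})$ samples. Up to logarithms, the statistical limit is $\xi^{-1}H^3\varepsilon^{-2}$. Variance reduction attains this limit, but the best known model-free method first pays a burn-in of order $H^2$ samples per pair \cite{tvrvi}. Model-based methods already learn from about $H$ samples per pair \cite{breaking,bracketing}.

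\medskip
\emph{Can a suitable design of target updates make model-free learning as sample-efficient as model-based learning, at every accuracy?}
\medskip

Up to logarithms it can. The design uses several TUFs at the same time, and rests on two observations.

(i) If the value estimate moves by at most $\kappa$ per Bellman iteration, two targets frozen $h$ iterations apart differ by at most $\kappa h$. In the worst case, estimating the expectation of their difference to accuracy $\kappa$ takes $h^2$ samples.

(ii) If the targets are Bellman supersolutions, their difference is nearly a bounded supermartingale along greedy actions. On average its one-step variance is then of order $\kappa^2h$, so about $h$ samples suffice. This expense arises once every $h$ iterations, so all time scales cost the same.

\begin{theorem}[Informal]\label{thm:informal}
Let rewards be bounded and visitation probabilities be at least $\xi$. Put $\ell=\log_2(2H)$ and consider the goal $\E\|\hat Q-Q^*\|_\infty<\varepsilon$.
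\begin{enumerate}
\item For $\varepsilon\le1$, a single target with the step sizes and the TUF growth rate of \cite{source} has sample complexity
\[\cO\Big(\frac{\log(2/\xi)}{\xi(1-\gamma)^4\varepsilon^2}\Big).\]
\item For $\varepsilon\le H/\ell^2$, a hierarchy of $\cO(\ell)$ targets has sample complexity
\[\cO\Big(\frac{\log(2d)}{\xi(1-\gamma)^3\varepsilon^2}\Big).\]
For all $\varepsilon\le H$ the same bound holds with an extra factor $\ell^3$. The memory is $\cO(d\ell)$.
\item For $|\mathcal S|\ge2$, $\gamma\ge\frac12$ and $\varepsilon\le H/36$, no estimator improves on the last display by more than a constant factor.
\end{enumerate}
All hidden constants are universal.
\end{theorem}

The second item is the main result. It saves a factor of order $H^2/(\xi\log(2d))$ over \cite{source} for the same sampling model and error criterion. The algorithm also returns an $\varepsilon$-optimal policy with high probability, and its running time is linear in the number of samples.

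\begin{remark}
As in \cite{tvrvi}, model-free means memory $\tilde\cO(d)$, where $\tilde\cO$ hides logarithms. Under the stricter requirement $\cO(d)$ we obtain a burn-in of $\tilde\cO(H^{1+1/k})$ samples per pair for every fixed $k$.
\end{remark}

Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:prelim} introduces the hierarchy of targets. Section~\ref{sec:analysis} treats its outer and inner loops separately. Section~\ref{sec:design} chooses the TUFs and derives the complexity bounds, and Section~\ref{sec:future} lists what remains open. The proofs not given in the main text are in the appendix.

\section{Related work}\label{sec:related}

Finite-sample bounds for frozen targets go back to phased Q-learning \cite{phased} and periodic Q-learning \cite{leehe}. Our starting point is \cite{source}, from which we take the sampling model, the split into outer and inner loops, and the geometric growth of inner loops over time. For ordinary synchronous Q-learning, Li et al.\ \cite{tight} proved the bound $\tilde\cO(dH^4\varepsilon^{-2})$ and showed that the power $H^4$ is attained for standard step sizes. The first item of Theorem~\ref{thm:informal} is a counterpart for frozen targets and history-dependent exploration, without logarithms of $H$ or $\varepsilon$.

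Recentering at a reference value function gives $\tilde\cO(dH^3\varepsilon^{-2})$ for $\varepsilon\le1$ \cite{sidford,wainwright}. See \cite{async} for Markovian data and \cite{cascade} for sharper logarithmic factors. The closest work is that of Jin, Karmarkar, Sidford and Wang \cite{tvrvi}. By truncating the progress of each iteration they obtain $\tilde\cO(d[H^3\varepsilon^{-2}+H^2])$ samples in memory $\cO(d)$, and time $\tilde\cO(\nnz(P)+dH^2)$ when the kernel $P$ is known and has $\nnz(P)$ nonzero entries. They ask whether the gap to model-based methods can be closed. The recent monograph \cite{monograph} also lists large $\varepsilon$ as unresolved for model-free methods. We replace the additive $H^2$ by $H$ in both bounds. Model-based methods cover all $\varepsilon\le H$ \cite{breaking}, and Zurek and Chen \cite{bracketing} proved the sharp bound $\cO(dH^3\varepsilon^{-2}\log(d/\delta))$ for them. These methods store an empirical kernel and must then solve the resulting MDP.

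For average-reward MDPs with bias span of order $\beta$, the minimax rate is $d\beta\varepsilon^{-2}$ up to logarithms, see \cite{bracketing} and the references there. The best model-free bounds were $\tilde\cO(d\beta^2\varepsilon^{-2})$ \cite{anchoring} and $\tilde\cO(d[\beta\varepsilon^{-2}+\chi^2\varepsilon^{-1}])$ \cite{sharpness}. Both use memory $\cO(d)$, and $\chi$ is a condition number that is not bounded in terms of $\beta$. Corollary~\ref{cor:average} removes $\chi$ at the price of a logarithmic factor in memory.

Several of our tools are borrowed. Monotone iterates and epochs of shrinking error come from \cite{sidford}, and truncation comes from \cite{tvrvi}. Telescoping over levels is the principle of multilevel Monte Carlo \cite{giles}, and reference points refreshed at nested frequencies were used for nonconvex optimization in \cite{nested}. Bounding accumulated variances through the Bellman equation is the idea behind \cite{azar}. What we add is such a bound for differences of targets on every time scale at once, and a certificate that converts it into a stationary policy.

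\section{Preliminaries: from one target to a hierarchy of targets}\label{sec:prelim}

\paragraph{Basics:} The MDP has finite spaces $\mathcal S$ and $\mathcal A$ and discount factor $\gamma\in(0,1)$. A pair $(s,a)$ produces a reward and a next state $(r,s')\sim p(\cdot\mid s,a)$. We write $\E_{s,a}$ for the corresponding expectation.

\begin{assumption}\label{ass}
Rewards lie in $[0,1]$. At each step, conditionally on the history, every pair is selected with probability at least $\xi>0$, and a fresh draw from $p(\cdot\mid s,a)$ is observed for the selected pair.
\end{assumption}

This is the setting of the main theorem of \cite{source}. Rewards in $[-1,1]$ are covered by the substitution $r\mapsto(r+1)/2$. Necessarily $\xi\le1/d$, and a generative model provides $\xi=1/d$.

For $V:\mathcal S\to\mathbb R$ let $\spn(V)=\max V-\min V$, and define the following functions of $(s,a)$:
\begin{gather*}
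PV=\E_{s,a}[V(s')],\qquad TV=\E_{s,a}[r]+\gamma PV,\qquad g_V=V(s)-TV,\\
\cD V=\gamma PV-V(s),\qquad \cE(V)=\E_{s,a}[(V(s')-V(s))^2].
\end{gather*}
Then $g_{V+f}=g_V-\cD f$, and $\cD c=-c/H$ for a constant $c$. The optimal values satisfy $Q^*=TV^*$ and $V^*=\max_aQ^*(\cdot,a)$, and $V^\pi$ is the value of a policy $\pi$. We call $V$ a \emph{supersolution} if $g_V\ge0$. A triple $(V,\underline V,\pi)$ is an \emph{enclosure of width $w$} if
\[
V\le H,\qquad g_V\ge0,\qquad g_{\underline V}(s,\pi(s))\le0\ \text{ for all }s,\qquad V-\underline V\le w.
\]
Iterating the monotone Bellman operators then gives $V-w\le\underline V\le V^\pi\le V^*\le V$. For any $\pi$, the triple $(H,0,\pi)$ is an enclosure of width $H$. The projection onto an interval $[x,y]$ is denoted $\clip_{[x,y]}$.

\paragraph{The multilevel view on target freezing:} The algorithm runs in epochs, each of which narrows an enclosure. An epoch receives a triple $(V_0,\underline V,\pi)$, a width $w\in(0,H]$, a failure probability $\delta'\in(0,1)$, and a number $\rho\in[1,H]$ with $\spn(V_0)\le\rho$. It performs $N=\lceil H\rceil$ outer iterations, each of which lowers $V_n$ by at most
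\[\kappa=\frac{w}{18H}.\]
Fix an integer $B\ge2$ and set
\[
J=\lceil\log_BN\rceil,\qquad h_j=\min\{B^j,N\},\qquad n_j=h_j\lfloor n/h_j\rfloor\qquad(0\le j\le J).
\]
At iteration $n<N$, the \emph{target of level $j$} is $V_{n_j}$. It is overwritten every $h_j$ iterations, so level $0$ holds $V_n$ and level $J$ holds $V_0$. The functions
\[D^j=V_{n_j}-V_{n_{j+1}}\quad(j<J),\qquad D^J=V_0\]
sum to $V_n$, and $D^j$ changes only when $h_j$ divides $n$. For a transition $(s,a,r,s')$ put
\[
X_j=r\,\mathbf 1_{\{j=J\}}+\gamma\big(D^j(s')-D^j(s)\big),\qquad \tau_j=\gamma D^j(s)+X_j+\eta_jX_j^2 .
\]
The dependence on $n$ is suppressed. The term $\eta_jX_j^2$ is an optimistic bonus. Without it, the means of the regression targets $\tau_j$ add up to a Bellman update:
\begin{equation}\label{eq:telescope}
\sum_{j=0}^J\big(\gamma D^j(s)+\E_{s,a}[X_j]\big)=TV_n(s,a).
\end{equation}
Whenever level $j$ is overwritten, an inner loop of $K_j=\lceil2m_j/\xi\rceil$ steps fits a table $G^j$ to $\tau_j$ by stochastic gradient descent (SGD). With $L=\log(8d/\delta')$ and $m=\lceil48J(L+\log N)\rceil$, the parameters are
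\begin{equation}\label{eq:params}
\eta_j=\frac1{48J\kappa h_{j+1}},\quad m_j=mh_{j+1}\quad(j<J),\qquad
\eta_J=\frac{\kappa}{48\rho},\quad m_J=\Big\lceil\frac{48\rho L}{\kappa^2}\Big\rceil .
\end{equation}

\paragraph{The certificate:} For $0\le n\le N$ define the state functions
\begin{equation}\label{eq:cert}
\begin{gathered}
W=\max V_0-V_0,\qquad Y_n^j=\kappa(n-n_j)-(V_{n_j}-V_n),\\
\Phi_n=\frac{\kappa}{4\rho}W^2+\frac1{2J}\sum_{j=1}^J\frac{(Y^j_n)^2}{\kappa h_j},\qquad
F_n=V_n+\Phi_n-c_n,
\end{gathered}
\end{equation}
where $c_n=w+\kappa H/4-n\kappa$. They can be computed from the current iterate and the stored targets. We will see that $F_n$ is a lower bound on $V^*$. The algorithm uses it only to select the policy.

\begin{algorithm}[ht]
\caption{One epoch of multilevel periodic Q-learning}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $(V_0,\underline V,\pi)$, $w$, $\rho$, $\delta'$
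\FOR{$n=0,\dots,N-1$}
\FOR{each $j=J,\dots,0$ such that $h_j$ divides $n$}
\STATE Overwrite the target of level $j$ with $V_n$, and reset $G^j$ and the visit counts to $0$
\FOR{$K_j$ steps}
\STATE Observe $(s,a,r,s')$, and let this be the $k$th visit to $(s,a)$ in this inner loop
\STATE If $k\le m_j$, set $G^j(s,a)\leftarrow G^j(s,a)+\frac1k\big(\tau_j-G^j(s,a)\big)$
\ENDFOR
\ENDFOR
\STATE $Q_n\leftarrow2\kappa+\sum_{j=0}^JG^j$
\STATE $V_{n+1}(s)\leftarrow\clip_{[V_n(s)-\kappa,\,V_n(s)]}\big(\max_aQ_n(s,a)\big)$ for all $s$
\STATE For all $s$ with $F_{n+1}(s)>\underline V(s)$, set $\underline V(s)\leftarrow F_{n+1}(s)$ and $\pi(s)\leftarrow\arg\max_aQ_n(s,a)$
\ENDFOR
\STATE {\bfseries Output:} $(V_N,\underline V,\pi)$ and $Q_0$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:analysis}

\subsection{Outer loop analysis}

The outer loop needs only one property of the inner loops. Let $v_j(s,a)=\E_{s,a}[X_j^2]$. We call an epoch \emph{accurate} if, for all $n<N$ and all pairs,
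\begin{equation}\label{eq:accurate}
0\le Q_n-TV_n\le4\kappa+3\sum_{j=0}^J\eta_jv_j .
\end{equation}
At individual pairs the right-hand side can be far larger than $\kappa$, so a contraction argument in the supremum norm does not suffice. The next lemma bounds the variances by drift terms, which do not accumulate over iterations.

\begin{lemma}[Variance and drift]\label{lem:drift}
\leavevmode
\begin{enumerate}
\item[(a)] Let $V\le H$ be a supersolution with $\spn(V)\le\rho\le H$, and let $W=\max V-V$. Then $\cE(V)\le\cD(W^2)+3\rho$.
\item[(b)] Let $U,V$ be supersolutions with $0\le U-V\le c\le R$ for constants $c,R$, and let $Y=c-(U-V)$. Then $\cE(Y)\le\cD(Y^2)+2Rg_V+3R^2/H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(s,a)$. If $0\le f\le R$ and $f(s)-Pf\le u$ with $u\ge0$, then
\[
\cE(f)=P(f^2)-f(s)^2+2f(s)\big(f(s)-Pf\big)\le\cD(f^2)+R^2/H+2Ru .
\]
For (a) take $f=W$, $R=\rho$ and $u=1$. This is allowed because $W(s)-PW=PV/H-\E_{s,a}[r]-g_V\le1$. For (b) take $f=Y$ and $u=g_V+R/H$. This is allowed because
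\[
Y(s)-PY=\cD(U-V)+P(U-V)/H\le g_V-g_U+R/H\le u.\qedhere
\]
\end{proof}

\begin{proposition}[Contraction of the enclosure]\label{prop:outer}
Suppose the input of an accurate epoch is an enclosure of width $w$. Then its output is an enclosure of width $\frac{23}{24}w$, and $0\le Q_0-Q^*\le\frac54w$.
\end{proposition}

\begin{proof}
\emph{Step 1: all iterates are supersolutions.} We have $V_{n+1}\le V_n\le H$. If $V_n$ is a supersolution, the lower bound in \eqref{eq:accurate} gives
\[
V_{n+1}(s)\ge\min\{V_n(s),\max_aQ_n(s,a)\}\ge\max_aTV_n(s,a)\ge\max_aTV_{n+1}(s,a).
\]

\emph{Step 2: the inner loop error is a drift.} Fix $n<N$ and write $g=g_{V_n}$ and $R_j=\kappa h_j$. Clipping ensures $0\le V_{n_j}-V_n\le\kappa(n-n_j)\le R_j$. Since $R_j\le2\kappa H$, Lemma~\ref{lem:drift}(b) yields
\[
\frac{\cE(Y_n^j)}{R_j}\le\frac{\cD((Y_n^j)^2)}{R_j}+2g+6\kappa .
\]
For $j<J$, the function $D^j$ differs from $Y_n^{j+1}-Y_n^j$ by a constant. Hence $v_j\le2\cE(Y_n^j)+2\cE(Y_n^{j+1})$. Using $Y^0_n=0$ and $R_j\le R_{j+1}$,
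\[
3\sum_{j<J}\eta_jv_j\le\frac1{4J}\sum_{j=1}^J\frac{\cE(Y_n^j)}{R_j}
\le\frac1{4J}\sum_{j=1}^J\frac{\cD((Y_n^j)^2)}{R_j}+\frac g2+\frac{3\kappa}2 .
\]
Lemma~\ref{lem:drift}(a) and $\rho\ge1$ give $v_J\le2+2\cE(V_0)\le2\cD(W^2)+8\rho$, so $3\eta_Jv_J\le\frac\kappa{8\rho}\cD(W^2)+\frac\kappa2$. Inserting both bounds in \eqref{eq:accurate} shows
\begin{equation}\label{eq:drift}
Q_n-TV_n\le6\kappa+\tfrac12g+\tfrac12\cD\Phi_n .
\end{equation}

\emph{Step 3: every increase of the certificate is justified by a greedy action.} Let $a$ maximize $Q_n(s,\cdot)$. We claim
\begin{equation}\label{eq:claim}
F_{n+1}(s)\le\max\{F_n(s),\,TF_n(s,a)\}.
\end{equation}
Each $Y^j_{n+1}(s)$ lies in $[0,R_j]$ and equals either $0$ or $Y_n^j(s)+\kappa-(V_n(s)-V_{n+1}(s))$.

Suppose first that $V_{n+1}(s)=V_n(s)-\kappa$. Then no $Y^j(s)$ increases. As $c_{n+1}=c_n-\kappa$, we get $F_{n+1}(s)\le F_n(s)$.

Otherwise $Q_n(s,a)>V_n(s)-\kappa$, which means $g<\kappa+Q_n-TV_n$ at $(s,a)$. By \eqref{eq:drift}, $g-\cD\Phi_n\le14\kappa$ at this pair. Since $n<H$, we have $c_n\ge17\kappa H$, and therefore
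\[
F_n(s)-TF_n(s,a)=(g-\cD\Phi_n)(s,a)-c_n/H\le-3\kappa .
\]
Each $(Y^j(s))^2/R_j$ increases by at most $2\kappa$, so $\Phi_{n+1}(s)\le\Phi_n(s)+\kappa$. Thus $F_{n+1}(s)\le F_n(s)+2\kappa\le TF_n(s,a)$, which proves \eqref{eq:claim}.

\emph{Step 4: the new enclosure.} We show that after $n$ iterations $F_n\le\underline V$ and $\underline V(s)\le T\underline V(s,\pi(s))$ for all $s$. For $n=0$ this holds because $\Phi_0\le\kappa H/4$, whence $F_0\le V_0-w\le\underline V$. The update of $\underline V$ preserves the first property. Since $\underline V$ only increases, the second property persists at states that are not updated. At an updated state, $F_{n+1}(s)>F_n(s)$. So \eqref{eq:claim} gives, for the new $\underline V$ and $\pi$,
\[\underline V(s)=F_{n+1}(s)\le TF_n(s,\pi(s))\le T\underline V(s,\pi(s)).\]
At the end, $V_N-\underline V\le V_N-F_N\le c_N\le w-\frac34\kappa H=\frac{23}{24}w$.

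Finally, at $n=0$ we have $v_j=0$ for $j<J$ and $v_J\le4\rho^2$. Hence $0\le Q_0-TV_0\le4\kappa+\kappa\rho/4\le w/4$. Adding $0\le TV_0-Q^*\le w$ completes the proof.
\end{proof}

\subsection{Inner loop: accuracy of the SGD iterates}

The bonus in $\tau_j$ compensates for the fluctuations of $G^j$ without any knowledge of the variances. The parameters \eqref{eq:params} make $\eta_jm_j$ the same for all $j<J$, so one exponential moment controls the sum of these levels. The details are in Appendix~\ref{app:inner}.

\begin{theorem}[Inner loop accuracy]\label{thm:inner}
Let Assumption~\ref{ass} hold. Conditionally on the history before it, an epoch is accurate with probability at least $1-\delta'$, whether or not its input is an enclosure. It uses at most $3\xi^{-1}(m_J+2NBJm)$ samples.
\end{theorem}

\section{Optimal TUF design}\label{sec:design}

We measure cost by the number of observed transitions, including those that an inner loop discards. The results of this section are proved in Appendix~\ref{app:design}.

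\paragraph{A single target.} We first revisit the scheme of \cite{source}. It starts from a table with entries in $[0,H]$. Cycle $n$ freezes the current table and performs $K_n$ updates \eqref{eq:ql} with step sizes $\alpha_k=2/(\xi k+2)$, $k=0,\dots,K_n-1$.

\begin{theorem}[Single target]\label{thm:single}
Let Assumption~\ref{ass} hold and $\varepsilon\in(0,1]$. Put $\nu=\frac{1+\gamma}2$ and $\Lambda=\log(33/\xi^2)$. Run $M=\lceil2H\log(8H/\varepsilon)\rceil$ cycles with
\[
K_n=\big\lceil K\nu^{\frac23(M-1-n)}\big\rceil\quad(0\le n<M),\qquad K=\frac{9600H^3\Lambda}{\xi\varepsilon^2}.
\]
The final table $\hat Q$ satisfies $\E\|\hat Q-Q^*\|_\infty<\varepsilon$, and the cost is $\cO(\xi^{-1}H^4\varepsilon^{-2}\log(2/\xi))$.
\end{theorem}

\paragraph{Multilevel design.} In Theorem~\ref{thm:single}, about $H$ cycles each cost about $H^3/(\xi\varepsilon^2)$. The hierarchy runs an inner loop of such length only once per epoch, at level $J$.

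Let $b\in[1,H]$ be a guess for $\spn(V^*)$. The choice $b=H$ is always valid. Given $\varepsilon\in(0,b]$ and $\delta\in(0,1)$, set
\[
\mu=\tfrac{23}{24},\quad w_i=H\mu^i,\quad I=\min\{i:w_i\le\varepsilon/2\},\quad \rho_i=\min\{b+w_i,H\},\quad \delta_i=2^{-(I-i+1)}\delta .
\]
\emph{Multilevel periodic Q-learning} starts from $V=H$, $\underline V=0$, $\hat Q=H$ and any $\pi$. For $i=0,\dots,I$ it does the following.
\begin{enumerate}
\item If $\spn(V)>\rho_i$, it rejects the guess $b$ and stops with the current $\hat Q$.
\item It updates $(V,\underline V,\pi)$ by Algorithm~\ref{alg} with parameters $(w_i,\rho_i,\delta_i)$.
\item It sets $\hat Q\leftarrow\clip_{[\hat Q-2w_i,\,\hat Q]}(Q_0)$ entrywise, with $Q_0$ from this epoch.
\end{enumerate}

\begin{theorem}[Multilevel TUF]\label{thm:main}
Let Assumption~\ref{ass} hold. Multilevel periodic Q-learning stores $\cO(Jd)$ numbers, performs $\cO(1)$ arithmetic operations per sample on average, and always has cost at most
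\begin{equation}\label{eq:cost}
\frac C\xi\Big[\frac{bH^2}{\varepsilon^2}\log\frac{2d}\delta+BJ^2H\log\frac{2H}\varepsilon\,\log\frac{2dH^2}{\varepsilon\delta}\Big]
\end{equation}
for a universal constant $C$. Moreover:
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, either $b$ is rejected and $\spn(V^*)>b$, or all epochs are completed and
\[0\le\hat Q-Q^*\le\varepsilon,\qquad V-\varepsilon\le V^\pi\le V^*\le V.\]
\item[(ii)] If $\spn(V^*)\le b$ and $\delta\le\frac1{100}$, then $\E\|\hat Q-Q^*\|_\infty<\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $b=H$ and $B=2$, so that $J\le\ell$, and put $x=H/\varepsilon\ge1$. The two terms in the bracket of \eqref{eq:cost} are $Hx^2\log(2d/\delta)$ and
\[\cO\big(H\ell^2\log(2x)\,[\log(2d/\delta)+\ell+\log x]\big).\]
The second is at most a constant times the first if $x\ge\ell^2$, and at most $\cO(\ell^3)$ times the first in general. With $\delta=\frac1{100}$ this gives the second item of Theorem~\ref{thm:informal}. For fixed $k$, the choice $B=\lceil N^{1/k}\rceil$ gives $J\le k$, memory $\cO(d)$ and cost $\tilde\cO(\xi^{-1}[H^3\varepsilon^{-2}+H^{1+1/k}])$.
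\end{remark}

\paragraph{Optimality.} The schedules in \cite{source} are optimal relative to a particular error bound. The leading term of \eqref{eq:cost} with $b=H$ is optimal among all estimators. We verify this for the present model and error criterion with the self-loop instances of \cite{azar}. A sharp analogue for policy learning with a generative model is in \cite{bracketing}.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $|\mathcal S|\ge2$, $\xi\le1/d$, $\gamma\ge\frac12$ and $\varepsilon\le H/36$. There is a sampling distribution satisfying Assumption~\ref{ass} with the following property. If an estimator based on $t$ samples has $\E\|\hat Q-Q^*\|_\infty\le\varepsilon$ for every MDP, then
\[t\ge\frac{H^3\log(1+d/2)}{2592\,\xi\varepsilon^2}.\]
\end{proposition}

\paragraph{Two consequences.} The burn-in term determines the running time when the kernel is known. It also matters for average rewards, where the relevant discounted accuracy is large.

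\begin{corollary}[Planning]\label{cor:planning}
If the kernel and the mean rewards are given, an $\varepsilon$-optimal policy can be computed with probability at least $1-\delta$ in $\tilde\cO(\nnz(P)+dH)$ arithmetic operations. The hidden factor is polylogarithmic in $d$, $H$, $1/\varepsilon$ and $1/\delta$.
\end{corollary}

In a weakly communicating MDP the optimal gain $\lambda^*$ is constant. There is a bias $u^*$ with $\lambda^*+u^*(s)=\max_a(\E_{s,a}[r]+Pu^*(s,a))$, and a maximizing policy is optimal \cite[Chapters 8--9]{puterman}.

\begin{corollary}[Average reward]\label{cor:average}
Let the MDP be weakly communicating, let Assumption~\ref{ass} hold, and let $\varepsilon\in(0,1]$ and $\beta=1+\spn(u^*)$. There is an algorithm that does not know $\beta$ and, with probability at least $1-\delta$, returns a policy with gain at least $\lambda^*-\varepsilon$ from every state, using memory $\cO(d\log(2\beta/\varepsilon))$ and
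\[
\cO\Big(\frac{\beta}{\xi\varepsilon^2}\log\frac{2d\log(2\beta)}\delta+\frac\beta{\xi\varepsilon}\log^4\frac{2d\beta}{\varepsilon\delta}\Big)
\]
samples. With a generative model this is $\tilde\cO(d\beta\varepsilon^{-2})$.
\end{corollary}

\section{Contributions and future work}\label{sec:future}

Geometric TUFs can be used in two ways: over the course of training, as in \cite{source}, and across several targets kept at the same time. The first alone gives a sample complexity of order $\xi^{-1}H^4\varepsilon^{-2}\log(2/\xi)$. Together they give the optimal order $\xi^{-1}H^3\varepsilon^{-2}\log(2d)$ with a nearly linear burn-in. Up to logarithmic factors in samples and memory, this closes the gap between model-free and model-based learning with a generative model, for discounted and for weakly communicating average-reward MDPs.

Several questions remain. (i) For $H/\ell^2<\varepsilon\le H$ our bound exceeds the model-based one of \cite{bracketing} by a factor of up to $\ell^3$. We do not know whether this loss can be avoided, or whether a nearly linear burn-in is possible in memory $\cO(d)$. (ii) We have not proved that the power $H^4$ in Theorem~\ref{thm:single} is necessary for a single target. (iii) Our constants are large and we report no experiments. Whether a hierarchy of target networks helps under function approximation is untested.

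\appendix

\section{SGD analysis: proofs of Section~\ref{sec:analysis}}\label{app:inner}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
We condition on the history before the epoch. The order and the lengths of its inner loops are deterministic.

\emph{Cost.} Level $J$ runs once, and level $j<J$ runs $\lceil N/h_j\rceil\le2N/h_j$ times. The cost bound follows from $K_j\le3m_j/\xi$ and $m_j\le mBh_j$ for $j<J$. There are at most $4N$ inner loops on the levels $j<J$.

\emph{Visits.} Let $Z$ count the visits to a fixed pair in an inner loop of level $j$. Successive conditioning gives $\E[2^{-Z}]\le(1-\xi/2)^{K_j}\le e^{-m_j}$. Hence $\mathbb P(Z<m_j)\le(2/e)^{m_j}\le e^{-m_j/4}$. We have $m_J\ge48L$, and $m_j\ge48(L+\log N)$ for $j<J$. So the probability that some inner loop visits some pair fewer than $m_j$ times is at most $5de^{-12L}\le\delta'/2$.

\emph{Coupling.} Give every inner loop and every pair its own independent i.i.d.\ sequence with law $p(\cdot\mid s,a)$, and let the $k$th visit reveal the $k$th entry. The selection of pairs does not depend on unrevealed entries, so the law of the process is unchanged. Let $\bar G^j(s,a)$ be the average of $\tau_j$ over the first $m_j$ entries, whether or not they are revealed. The step sizes $1/k$ give $G^j=\bar G^j$ whenever there are enough visits.

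For a given inner loop, let $\mathcal G$ be generated by the history and by the complete sequences of all earlier inner loops. Its function $D^j$ is $\mathcal G$-measurable, and its own sequences are independent of $\mathcal G$.

\emph{Exponential moments.} For $|x|\le\frac12$,
\[e^{-x-x^2}\le1-x,\qquad e^{x+x^2}\le1+x+3x^2 .\]
The first inequality follows from the series of $\log(1-x)$. The second follows from $e^y\le1+y+\frac34y^2$ for $y\le1$, applied to $y=x+x^2$. Clipping guarantees $|X_j|\le\kappa h_{j+1}$ for $j<J$. Also $|X_J|\le2\rho$ and $\kappa\le1$. Thus $\eta_j|X_j|\le\frac12$ on every level, and
\[
\E_{s,a}\big[e^{-\eta_jX_j-\eta_j^2X_j^2}\big]\le e^{-\eta_j\E_{s,a}[X_j]},\qquad
\E_{s,a}\big[e^{\eta_jX_j+\eta_j^2X_j^2}\big]\le e^{\eta_j\E_{s,a}[X_j]+3\eta_j^2v_j}.
\]
Fix a pair, and put $\theta_j=\eta_jm_j$ and $\Delta_j=\bar G^j(s,a)-\gamma D^j(s)-\E_{s,a}[X_j]$. Multiplying over the $m_j$ independent entries gives
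\begin{equation}\label{eq:mgf}
\E[e^{-\theta_j\Delta_j}\mid\mathcal G]\le1,\qquad\E[e^{\theta_j(\Delta_j-3\eta_jv_j)}\mid\mathcal G]\le1 .
\end{equation}

\emph{Deviations.} Since $\theta_J\kappa\ge L$, Markov's inequality gives $-\kappa\le\Delta_J\le\kappa+3\eta_Jv_J$ with probability at least $1-2e^{-L}$. This one event serves all $n$, because level $J$ runs only once.

Now fix $n$. The tables of the levels $j<J$ used at iteration $n$ come from $J$ distinct inner loops at deterministic positions. They share the value $\theta_j=\theta=m/(48J\kappa)$. Applying \eqref{eq:mgf} to these loops from the latest to the earliest gives
\[
\E\Big[e^{-\theta\sum_{j<J}\Delta_j}\Big]\le1,\qquad\E\Big[e^{\theta\sum_{j<J}(\Delta_j-3\eta_jv_j)}\Big]\le1 .
\]
Since $\theta\kappa\ge L+\log N$, we have $-\kappa\le\sum_{j<J}\Delta_j\le\kappa+3\sum_{j<J}\eta_jv_j$ with probability at least $1-2e^{-L}/N$.

By a union bound over pairs and iterations, all these inequalities hold outside an event of probability $4de^{-L}=\delta'/2$. If there are also enough visits, then $Q_n-TV_n=2\kappa+\sum_{j=0}^J\Delta_j$ by \eqref{eq:telescope}, and \eqref{eq:accurate} follows.
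\end{proof}

\section{TUF design: proofs of Section~\ref{sec:design}}\label{app:design}

\subsection{Proofs of the sample complexities}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
In this proof $Q_n$ is the table frozen in cycle $n$, and $V_n=\max_aQ_n(\cdot,a)$. All iterates stay in $[0,H]$. Let $\sigma_n^2(s,a)$ be the variance of $r+\gamma V_n(s')$ under $p(\cdot\mid s,a)$, and set $\eta=\varepsilon/(200H^2)$.

\emph{Inner loop.} Condition on the start of cycle $n$, and fix a pair and a sign. With $Q^{(k)}$ the $k$th inner iterate, define at this pair
\[
y_k=\pm\eta(Q^{(k)}-TV_n)-2\eta^2\sigma_n^2,\qquad x_k=y_k/\alpha_k .
\]
Then $|y_k|\le\frac12$. A visit changes $y_k$ by $\alpha_k(\eta\zeta-2\eta^2\sigma_n^2-y_k)$, where $\zeta$ is centered, has variance $\sigma_n^2$ and satisfies $|\zeta|\le H$. We have $\alpha_{k+1}^{-1}=\alpha_k^{-1}+\xi/2$, so $q=\alpha_k/\alpha_{k+1}\in[1,\frac32]$. Moreover $\E[e^{q\eta\zeta}]\le1+q^2\eta^2\sigma_n^2\le e^{2q\eta^2\sigma_n^2}$. Let $\E_k$ denote expectation given the history before step $k$, and let $p_k\in[\xi,1]$ be the conditional probability of a visit. Then
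\[
\E_k[e^{x_{k+1}}]\le e^{x_k}\,e^{\xi y_k/2}\,(1-p_k+p_ke^{-qy_k}).
\]
If $y_k\ge0$, then $1-e^{-qy_k}\ge\frac34y_k$. Using $xe^x\ge e^x-1$, the right-hand side is at most
\[e^{x_k}e^{-\xi y_k/4}\le e^{x_k}(1-\xi\alpha_kx_k/8)\le e^{x_k}-\tfrac18\xi\alpha_k(e^{x_k}-1).\]
If $y_k<0$, it is at most $e^{x_k}(1+4\alpha_k|x_k|)\le e^{x_k}+4\alpha_k/e$, and $e^{x_k}\le1$. In both cases
\[\E_k[e^{x_{k+1}}]\le(1-\xi\alpha_k/8)e^{x_k}+2\alpha_k .\]
Since $e^{x_0}\le2$, induction gives $\E[e^{x_k}]\le16/\xi$. By Jensen's inequality, the maximum of $(x_{K_n})_+$ over pairs and signs has mean at most $\log(1+32d/\xi)\le\Lambda$. As $\alpha_{K_n}\le2/(\xi K_n)$, there is a scalar random variable $Z_n\ge0$ with
\[
|Q_{n+1}-TV_n|\le2\eta\sigma_n^2+Z_n,\qquad\E[Z_n]\le\frac{2\Lambda}{\eta\xi K_n}.
\]

\emph{Outer loop.} Let $\Psi=6\eta(\max V^*-V^*)^2$ and $A_n=\max_{s,a}\big(|Q_n-Q^*|(s,a)+\Psi(s)\big)$. Centering at $\gamma V^*(s)$ gives $\sigma_n^2\le3+3\cE(V^*)+3\|V_n-V^*\|_\infty^2$, and $\|V_n-V^*\|_\infty^2\le HA_n$. By Lemma~\ref{lem:drift}(a) with $\rho=H$,
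\[2\eta\sigma_n^2\le\gamma P\Psi-\Psi(s)+24\eta H+6\eta HA_n .\]
We also have $|TV_n-Q^*|+\gamma P\Psi\le\gamma P(|V_n-V^*|+\Psi)\le\gamma A_n$ and $\gamma+6\eta H\le\nu$. Hence $A_{n+1}\le\nu A_n+24\eta H+Z_n$. Now $A_0\le2H$, and $1-\nu^c\ge c/(2H)$ for $c\in(0,1]$. Unrolling the recursion gives
\[
\E[A_M]\le2H\nu^M+48\eta H^2+\frac{2\Lambda}{\eta\xi K}\cdot6H\le\frac{3\varepsilon}4 .
\]
The cost is $\sum_nK_n\le M+3HK$, which has the stated order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Resources.} The algorithm stores $J+1$ targets, $J+1$ tables $G^j$ and a bounded number of further arrays. Each sample takes $\cO(1)$ operations. Each outer iteration takes $\cO(Jd)$ further operations and uses at least $K_0\ge Jd$ samples.

In epoch $i$ we have $L=\log(8d/\delta)+(I-i+1)\log2$ and $w_i\ge\frac\varepsilon3\mu^{-(I-i)}$. Since $\varepsilon\le b$,
\[\frac{\rho_i}{w_i^2}\le\frac b{w_i^2}+\frac1{w_i}\le\frac{12b}{\varepsilon^2}\mu^{I-i}.\]
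The sum of $m_J$ over all epochs is therefore at most a constant times
\[
\frac{bH^2}{\varepsilon^2}\sum_{k\ge0}\mu^k\Big(\log\frac{8d}\delta+k+1\Big)=\cO\Big(\frac{bH^2}{\varepsilon^2}\log\frac{2d}\delta\Big).
\]
There are $I+1=\cO(\log(2H/\varepsilon))$ epochs, and each has $m=\cO(J\log(2dH^2/(\varepsilon\delta)))$. Theorem~\ref{thm:inner} now gives \eqref{eq:cost}.

\emph{Proof of (i).} Call epoch $i$ bad if it is run and is not accurate. This has probability at most $\delta_i$, and $\sum_i\delta_i\le\delta$.

Suppose the algorithm reaches round $i$ and no earlier epoch was bad. We claim that $(V,\underline V,\pi)$ is an enclosure of width $w_i$ and that $0\le\hat Q-Q^*\le2w_i$. This is clear for $i=0$. If it holds for $i$ and epoch $i$ is accurate, Proposition~\ref{prop:outer} supplies the next enclosure. The interval used to clip $Q_0$ contains $Q^*$, so after the update
\begin{equation}\label{eq:qhat}
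0\le\hat Q-Q^*\le\tfrac54w_i\le2w_{i+1}.
\end{equation}
This proves the claim. An enclosure of width $w_i$ has $\spn(V)\le\min\{\spn(V^*)+w_i,H\}$, so a rejection before any bad epoch implies $\spn(V^*)>b$. Since $w_I\le\varepsilon/2$, (i) follows.

\emph{Proof of (ii).} If no epoch is bad, there is no rejection, and the error is at most $\frac54w_I$ by \eqref{eq:qhat}. If $i$ is the first bad epoch, then $0\le\hat Q-Q^*\le2w_i$ at its start. From then on $\hat Q$ can only decrease, by at most $2\sum_{k\ge i}w_k\le48w_i$ in total. The final error is thus at most $48w_i$, and
\[
\E\|\hat Q-Q^*\|_\infty\le\frac54w_I+48\sum_{i=0}^I\delta_iw_i
\le w_I\Big(\frac54+24\delta\sum_{k\ge0}\Big(\frac{12}{23}\Big)^k\Big)\le w_I\Big(\frac54+51\delta\Big)<\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let one state be absorbing with reward $0$. Each of the other $M=(|\mathcal S|-1)|\mathcal A|\ge d/2$ pairs has reward $1$ and either keeps the state or leads to absorption. Pairs are sampled independently. Each of these $M$ pairs has probability $\xi$, and the remaining mass is spread evenly over the actions of the absorbing state. This satisfies Assumption~\ref{ass}.

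In the null MDP all absorption probabilities equal $1/H$. Put $u=36\varepsilon/H\le1$. In the alternative indexed by one of the $M$ pairs $z$, the absorption probability of $z$ is $(1-u)/H$. This raises $Q^*(z)$ by
\[
\frac H{1+\gamma(1-u)}-\frac H{1+\gamma}\ge\frac{\gamma Hu}{(1+\gamma)^2}\ge\frac29Hu=8\varepsilon .
\]
Consider the event that $\hat Q$ is at distance less than $4\varepsilon$ from the null $Q^*$. By Markov's inequality it has probability at least $\frac34$ under the null and at most $\frac14$ under each alternative. So the uniform mixture of the alternatives is at total variation distance at least $\frac12$ from the null, and its $\chi^2$-divergence from the null is at least $1$.

Let $\Gamma_z$ be the likelihood ratio of $t$ samples under alternative $z$. One sample involves only one pair, so under the null $\E[\Gamma_z\Gamma_{z'}]=1$ for $z\ne z'$, and $\E[\Gamma_z^2]=(1+\xi u^2/(\gamma H))^t$. Therefore
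\[1\le\E\Big[\Big(\frac1M\sum_z\Gamma_z\Big)^2\Big]-1\le\frac{e^{2t\xi u^2/H}-1}M .\]
Solving for $t$ gives the claim.
\end{proof}

\subsection{Proofs of the consequences}

\begin{proof}[Proof of Corollary~\ref{cor:planning}]
We may assume $\varepsilon\le H$. Take $b=H$ and $B=2$. In each epoch, replace the inner loop of level $J$ by the exact value $G^J=TV_0$, which takes $\cO(\nnz(P))$ operations. The proof of Theorem~\ref{thm:inner} applies with $\Delta_J=0$, so Theorem~\ref{thm:main}(i) remains valid and the first term of \eqref{eq:cost} disappears. For the other levels sample pairs uniformly, so that $\xi=1/d$. After $\cO(\nnz(P))$ preprocessing, the alias method \cite{vose} draws each next state in constant time. As there are $\cO(\log(2H/\varepsilon))$ epochs, the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
We use two standard facts, valid for every discount factor. First, the function $f=H\lambda^*+u^*$ satisfies $g_f\ge0$ if $u^*$ is normalized by $\min u^*=0$. It satisfies $g_f\le0$ along a maximizing policy if $u^*$ is normalized by $\max u^*=0$. Hence $|V^*-H\lambda^*|\le\spn(u^*)$ and $\spn(V^*)\le2\spn(u^*)$. Second, the gain of a stationary policy is $\lambda^\pi=P_\pi^\infty V^\pi/H$, where the stochastic matrix $P_\pi^\infty$ is the Ces\`aro limit of the powers of its transition matrix. Hence $\lambda^\pi\ge\min V^\pi/H$ and $\lambda^*\le\max V^*/H$.

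For $k=1,2,\dots$ run multilevel periodic Q-learning with $B=2$, $b=2^k$, $H=3b/\varepsilon$, discounted accuracy $b$ and failure probability $\delta/(2k^2)$. Return $\pi$ from the first run that does not reject $b$ and ends with $\spn(V)\le2b$. With probability at least $1-\delta$, the conclusion of Theorem~\ref{thm:main}(i) holds in all runs. On this event the returned policy satisfies
\[\lambda^*-\lambda^\pi\le\frac{\max V-(\min V-b)}H\le\frac{3b}H=\varepsilon .\]
On the same event, a run with $b\ge2\spn(u^*)$ does not reject and ends with $\spn(V)\le\spn(V^*)+b\le2b$. So the procedure stops with $b\le4\beta$. Summing \eqref{eq:cost} over $b=2^k\le4\beta$ gives the sample bound, and $J=\cO(\log(2\beta/\varepsilon))$ gives the memory bound.
\end{proof}

\end{document}
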